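\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Res}{\mathrm{Res}(\oplus)}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hmu}{\widehat{\mu}}

\title{An Inverse Theorem for Random XOR Constraints:\\ Narrow or Short-and-Shallow Parity Proofs\\ Force an Affine Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random XOR constraints make a formula unsatisfiable once they outnumber the logarithm of its solution count. Hashing-based counters also need a solver to \emph{prove} unsatisfiability, and we ask which formulas allow this. Let $F$ have $n$ variables and $2^{o(n)}$ clauses, and suppose that $2^{\Omega(n)}$ affine subspaces of dimension $m$ are needed to cover its solutions. We prove that, after $m$ uniformly random XOR constraints are added, with high probability every refutation in resolution over parities has width $\Omega(n)$ and satisfies $\text{depth}\cdot\log(\text{size})=\Omega(n^2)$. Thus DPLL with parity branching takes exponential time. We prove the same for CDCL with Gaussian elimination and no new variables. Conversely, a subexponential cover gives a re-encoding of $F$ with narrow, subexponential, tree-like refutations once $o(n)$ further XOR constraints are added. For the best encoding, narrow proofs and tree-like proofs therefore have a second phase-transition, whose location depends only on the solution set. The main tool is the polynomial Freiman--Ruzsa theorem. An exponential size bound for unrestricted refutations is left open.
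\end{abstract}

\section{Introduction}\label{sec:intro}

Hashing-based algorithms count the solutions of a formula by conjoining it with random XOR-clauses and passing the result to a SAT solver~\cite{GSS06,CMV13}. Their correctness rests on a phase-transition. Dudek, Meel, and Vardi~\cite{DMV16} located this transition for random $k$-CNF formulas of small density. The core of their argument applies to every formula: satisfiability is lost when the number of XOR-clauses passes the logarithm of the number of solutions. They proposed this as a first step towards understanding the runtime of CNF-XOR solvers and of the counters built on them. Their later experiments~\cite{DMV17} found exponential runtime well away from the transition, so the solution count does not explain where the hard instances lie.

Solvers that reason about parities are modeled by \emph{resolution over parities}, or $\Res$~\cite{IS20,BS26}. Exponential lower bounds were first proved for tree-like refutations~\cite{IS20}, then for regular ones~\cite{EGI24}, and then for refutations of bounded depth~\cite{AI25}, up to nearly quadratic depth~\cite{BBCI26}. Braun~\cite{Bra26} recently removed all restrictions for the bit pigeonhole principle. Pang~\cite{Pan26} did so for every bounded-width formula that requires linear degree in polynomial calculus.

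Each of these bounds needs a hardness property of the particular formula, such as expansion, a lifting gadget, or a degree lower bound. A counter, however, accepts an arbitrary formula, and only the XOR-clauses are random. One reason for such an instance to be easy is evident. If the solutions lie in a few small affine subspaces, then Gaussian elimination can check the subspaces one at a time. We ask whether there is any other reason.

Our main result is that, for narrow proofs and for short proofs of linear depth, there is none. The lower bound assumes nothing about the clauses except that they are not exponentially many. Specifically:
\begin{enumerate}
\item We prove (in Section~\ref{sec:lower}) that if the solutions have no small cover by affine subspaces of dimension $m$, then adding $m$ random XOR-clauses leaves a formula that needs linear width in $\Res$. It also needs exponential size whenever the depth, or the number of distinct parities used, is linear.
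\item We prove (in Section~\ref{sec:upper}) a converse for width and for tree-like size, in which the formula may be re-encoded before the XOR-clauses are drawn. The two bounds locate a second phase-transition.
\item We prove (in Section~\ref{sec:poly}) a polynomial version for bounded-width formulas hashed on all their variables. At the satisfiability threshold, tree-like proofs of size $S$ force a cover of most solutions by $(nS)^{O(1)}$ subspaces.
\item We conjecture (in Section~\ref{sec:conj}) that the exponential lower bound holds for unrestricted $\Res$.
\end{enumerate}

Several steps adapt known ideas. The passage from a large Fourier spectrum to a subspace follows the approximate-duality argument of Ben-Sasson and Ron-Zewi~\cite{BR15}. It relies on the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT25}. Truncating a Fourier expansion to imitate a distribution on solutions resembles pseudo-calibration~\cite{BHK19}. Our contribution is to build such an imitation inside a random hash cell from an arbitrary solution set, with a gap between its negligible and non-negligible values. The three lower bounds then follow by width games~\cite{AD08,GOR24}, walks with restarts~\cite{AI25,BBCI26}, and random restrictions~\cite{BP96}.

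\section{Notations and Preliminaries}\label{sec:prelims}

We identify assignments to $n$ variables with $\FF^n$. Logarithms are in base 2, $h_2$ is the binary entropy function, and \emph{w.h.p.}\ means with probability tending to 1.

A \emph{flat} is a nonempty affine subspace. For flats $B\subseteq A$ we write $\codim_A B=\dim A-\dim B$, and we omit $A$ when it is the whole space. We write $B^\perp$ for the space of linear forms that are constant on $B$. For a set $X$, let $\cov_m(X)$ be the least number of flats of dimension at most $m$ whose union contains $X$.

\paragraph{Formulas.}
A \emph{clause} is a disjunction of affine equations over $\FF$, and its \emph{width} is the number of equations. The assignments that falsify it form a flat or the empty set. Ordinary clauses are a special case, and an \emph{XOR-clause} is a clause of width 1. A \emph{formula} is a conjunction of clauses, so CNF and CNF-XOR formulas are included.

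Each formula $F$ comes with a subset of its variables, the \emph{sampling set}. Let $\pi$ be the projection onto these variables, and let $X(F)$ be the image under $\pi$ of the solutions of $F$. Let $Q_m$ be the conjunction of $m$ independent, uniformly random XOR-clauses over the sampling set. When the sampling set contains every variable, this is the model of~\cite{DMV16}.

\paragraph{Refutations and certificates.}
$\Res$ has two rules. Resolution derives $C\lor C'$ from $C\lor(f=0)$ and $C'\lor(f=1)$. Weakening derives any clause implied by a single earlier clause. The size of a refutation is its number of clauses, and its width is their largest width. Its depth is the largest number of resolution steps on a path.

We prove our lower bounds in a more generous model, where Gaussian elimination is free. Let $G$ be the set of assignments that satisfy $Q_m$ and all XOR-clauses of $F$. A \emph{certificate} for $F\land Q_m$ is a rooted directed acyclic graph. Each node $v$ has a label $B_v\subseteq G$, which is a flat or is empty, subject to the following rules.
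\begin{itemize}
\item The root has label $G$.
\item An internal node $v$ has a linear form $f_v$ and children $v_0,v_1$, with $B_v\cap\{f_v=b\}\subseteq B_{v_b}$ for $b=0,1$.
\item The label of a sink is empty, or lies in the falsifying set of a clause of $F$, or lies in a single fiber of $\pi$.
\end{itemize}
The last option accounts for the \emph{blocking clauses} with which a counter excludes the solutions it has already listed.

The \emph{size} $S$ of a certificate is its number of nodes, and its \emph{depth} $D$ is the length of a longest path. Its \emph{width} is the largest codimension in $G$ of a nonempty internal label. A \emph{dictionary} is a set of linear forms such that every nonempty internal label is cut out of $G$ by fixing the values of some of them. We let $K$ be the size of a smallest dictionary. All of these objects may depend on $Q_m$.

A $\Res$ refutation of $F\land Q_m$ together with any blocking clauses gives a certificate of no greater size, depth, or width: label each clause by its falsifying assignments in $G$, and contract the weakening steps. Two special cases matter for solvers.
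\begin{itemize}
\item DPLL with branching on arbitrary parities~\cite{IS20} produces a \emph{tree certificate}. Relabel each node by the points of $G$ that reach it, and delete the queries whose answers are determined. This gives $D\le n$.
\item CDCL with Gauss--Jordan elimination uses resolution together with reason clauses implied by the XOR-clauses~\cite{SB23}. Reason clauses have empty labels. If the solver introduces no new variables, then $K\le n$.
\end{itemize}

\paragraph{Thresholds.}
Consider nonempty sets $X_n\subseteq\FF^n$, given for infinitely many $n$. An \emph{encoding} of $(X_n)$ is a sequence of formulas $F_n$ with $O(n)$ variables, $2^{o(n)}$ clauses, and $X(F_n)=X_n$. The sequence has \emph{entropy} $\phi$ if $\frac1n\log|X_n|\to\phi$. It has \emph{covering threshold} $\sigma\in[0,1]$ if
\[
\cov_{\lceil sn\rceil}(X_n)=
\begin{cases}2^{\Omega(n)}&\text{for } 0\le s<\sigma,\\ 2^{o(n)}&\text{for } s>\sigma.\end{cases}
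\]
Every sequence has a subsequence on which both numbers exist. Indeed, $\frac1n\log\cov_{\lceil sn\rceil}(X_n)$ is bounded, is nonincreasing in $s$, and vanishes at $s=1$, so it suffices to make it converge at every rational $s$. Since $\cov_m(X)\ge|X|/2^m$, we have $\sigma\ge\phi$.

\paragraph{Fourier coefficients.}
For a linear form $y$ let $\chi_y(x)=(-1)^{y(x)}$. For a probability measure $\mu$ let $\hmu(y)=\E_{x\sim\mu}[\chi_y(x)]$ and $\Spec_\theta(\mu)=\{y:|\hmu(y)|\ge\theta\}$. If $U$ is a space of forms and $a$ is a point, let $B_U(a)$ be the flat of points that agree with $a$ on all of $U$. Orthogonality of characters gives
\begin{equation}\label{eq:inv}
\sum_{y\in U}\hmu(y)\chi_y(a)=|U|\,\mu(B_U(a)).
\end{equation}
Given $\mu$, a set of forms $\Gamma$, and a flat $A$, we define a signed measure on the subsets of $A$ by
\begin{equation}\label{eq:pdef}
p(Z)=\frac1{|A|}\sum_{a\in Z}\sum_{y\in\Gamma}\hmu(y)\chi_y(a).
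\end{equation}
If $B\subseteq A$ is a flat with $\codim_AB=c$ and $a\in B$, then orthogonality gives
\begin{equation}\label{eq:pflat}
p(B)=2^{-c}\sum_{y\in\Gamma\cap B^\perp}\hmu(y)\chi_y(a).
\end{equation}

\section{Two Examples}\label{sec:examples}

Before stating the theorems, we compute $\phi$ and $\sigma$ in two cases.

\paragraph{Disjoint copies.}
Fix a set $Y\subseteq\FF^a$ whose affine hull $W$ has dimension $d\ge1$, and let $X_n=Y^g$ for $n=ag$. A flat of dimension at most $m$ either misses $W^g$ or meets it in codimension at least $gd-m$. Put its equations in echelon form, and reveal a uniform point of $Y^g$ one block at a time. At least $(gd-m)/d$ blocks must satisfy a nontrivial equation given the earlier blocks. Each does so with probability at most $1-1/|Y|$. Hence
\[
\cov_m(X_n)\ge(1-1/|Y|)^{-(gd-m)/d},
\]
and so $\sigma=d/a$, while $\phi=(\log|Y|)/a$. The two agree exactly when $Y$ is a flat. For a conjunction of disjoint ordinary 2-clauses, $\phi=\frac12\log3$ and $\sigma=1$.

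\paragraph{The graph of a nonlinear map.}
For even $n$ let $X_n=\{(u,u^3):u\in\mathbb{F}_{2^{n/2}}\}$. The values $u+v$ and $u^3+v^3$ determine an unordered pair of distinct elements $u,v$. Thus a flat of dimension $m$ that contains $j$ points of $X_n$ satisfies $\binom j2\le2^m$. It follows that $\cov_m(X_n)\ge2^{(n-m)/2-1}$, so $\phi=1/2$ and $\sigma=1$. Unlike the first example, this computation uses no product structure.

\section{Establishing a Second Phase-Transition}\label{sec:main}

Theorem~\ref{thm:lower} is our main result. Apart from a bound on the number of clauses, its hypothesis concerns only the set $X(F)$.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1]$ there are $\delta>0$ and $n_0$ with the following property. Let $F$ be a formula with $n\ge n_0$ variables in total, at most $2^{\delta n}$ clauses, and any sampling set. Suppose that $\cov_m(X(F))>2^{\varepsilon n}$. Then, with probability at least $1-2^{-\delta n}$, every certificate for $F\land Q_m$ satisfies:
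\begin{enumerate}
\item[(a)] its width is at least $\delta n$;
\item[(b)] $D\log S\ge\delta n^2$;
\item[(c)] $(K+n)\log S\ge\delta n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The probability bound is Lemma~\ref{lem:hash}. Parts (a), (b), and (c) are given by Lemmas~\ref{lem:width}, \ref{lem:depth}, and~\ref{lem:dict}, once $\delta$ is small enough in terms of $\varepsilon$. These lemmas are proved in Section~\ref{sec:lower}.
\end{proof}

In particular, both kinds of solver described in Section~\ref{sec:prelims} take time $2^{\Omega(n)}$ on such instances. Since blocking clauses are allowed, this applies to listing the solutions of a nonempty cell as well as to refuting an empty one.

Theorem~\ref{thm:upper} shows that the covering hypothesis is the right one.

\begin{theorem}\label{thm:upper}
Let $F$ be a satisfiable formula with $n$ variables, let $J=\cov_m(X(F))$, and let $q=\lceil\log J\rceil$. One can add $q$ variables outside the sampling set and at most $2Jn$ clauses to obtain a formula $F'$ with $X(F')=X(F)$ and the following property. For every $m'$, with probability at least $1-J2^{m-m'}$, the formula $F'\land Q_{m'}$ has a tree-like $\Res$ refutation of size $O(Jn)$, width at most $q+2$, and depth at most $q+n+1$.
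\end{theorem}
\begin{proof}
The construction is given in Section~\ref{sec:upper}.
\end{proof}

Together the two theorems give a phase diagram for an arbitrary solution set.

\begin{corollary}\label{cor:phase}
Let $(X_n)$ have an encoding, entropy $\phi$, and covering threshold $\sigma$. Let $m=\lceil sn\rceil$ for a constant $s\ge0$.
\begin{enumerate}
\item[(a)] For every encoding, $F_n\land Q_m$ is w.h.p.\ satisfiable if $s<\phi$ and w.h.p.\ unsatisfiable if $s>\phi$.
\item[(b)] If $s<\sigma$, then for every encoding, w.h.p.\ all certificates for $F_n\land Q_m$ have width $\Omega(n)$, and all those of depth $O(n)$ have size $2^{\Omega(n)}$.
\item[(c)] If $s>\sigma$, then for some encoding, w.h.p.\ $F_n\land Q_m$ has a tree-like $\Res$ refutation of width $o(n)$, depth $O(n)$, and size $2^{o(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is the known transition; see Lemmas 7 and 12 of~\cite{DMV16}. Part (b) is Theorem~\ref{thm:lower}, since $F_n$ has $\Theta(n)$ variables. For part (c), choose $s'\in(\sigma,s)$ and apply Theorem~\ref{thm:upper} to a smallest cover by flats of dimension at most $\lceil s'n\rceil$.
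\end{proof}

A hashing-based counter works at $s=\phi$, so it is in the hard phase whenever $\phi<\sigma$. The constant $\delta$ in Theorem~\ref{thm:lower} depends poorly on $\varepsilon$. Theorem~\ref{thm:poly} gives a polynomial dependence for trees in the range that a counter uses.

\begin{theorem}\label{thm:poly}
Let $F$ be a formula with $n$ variables, all in the sampling set, and with clauses of width at most $k$, where $k\ge1$. Let $|X(F)|\le2^m$. Suppose that, with probability at least $1/2$, $F\land Q_m$ has a tree certificate of size at most $S$. Then for every $\alpha\in(0,1)$ there are $(2^knS/\alpha)^{O(1)}$ flats of dimension at most $m$ that contain all but at most $\alpha2^m$ solutions of $F$. The implied constant is absolute.
\end{theorem}
\begin{proof}
This is deduced from Lemma~\ref{lem:bigspec} in Section~\ref{sec:poly}.
\end{proof}

For $m=\lceil\log|X(F)|\rceil$, these flats miss at most a $2\alpha$ fraction of the solutions.

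\subsection{A Proof of the Lower Bound}\label{sec:lower}

The plan is to imitate a distribution on the solutions of $F\land Q_m$, even when there are none. We first find a distribution $\mu$ on the solutions of $F$ that has few large Fourier coefficients. We discard the small coefficients and restrict what remains to the solutions of $Q_m$. On every flat of small codimension, the resulting signed measure behaves like a probability distribution that satisfies $F$.

Throughout, $F$ and $m$ are as in Theorem~\ref{thm:lower}, and $n$ is large in terms of $\varepsilon$. Put
\[
\lambda=\varepsilon/4,\qquad \gamma=\lambda/2,\qquad \eta=\lambda^2/8,\qquad t=\lceil\lambda n\rceil.
\]
The first lemma uses the covering hypothesis to find a well-spread set of solutions. It is a density increment of the kind used in~\cite{KM23}.

\begin{lemma}\label{lem:spread}
There are a flat $W$ and a probability measure $\mu_0$ on the solutions of $F$ such that $W$ is the affine hull of the support of $\mu_0$, $\dim\pi(W)\ge m+t$, and $\mu_0(B)\le2^{-\lambda\codim_WB}$ for every flat $B\subseteq W$.
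\end{lemma}
\begin{proof}
Start with the set $Y$ of all solutions. Choose a flat $W$ that maximizes $|Y\cap W|\,2^{\lambda\codim W}$, and let $\mu_0$ be uniform on $Y\cap W$. Maximality gives the bound on $\mu_0(B)$ and shows that $W$ is the affine hull of $Y\cap W$. Comparing with the whole space gives $|Y\cap W|\ge2^{-\lambda n}|Y|$.

If $\dim\pi(W)\ge m+t$, we are done. Otherwise delete $W$ from $Y$ and repeat. If we never succeed, then $Y$ is empty after at most $\lceil n2^{\lambda n}\rceil$ rounds. Each deleted flat has a projection that is a union of at most $2^t$ flats of dimension at most $m$. Hence $\cov_m(X(F))\le\lceil n2^{\lambda n}\rceil2^t\le2^{\varepsilon n}$, a contradiction.
\end{proof}

We next remove the flats of small but positive measure. There are too many flats for a union bound, so we bound the number of removals by linear independence, as in the skew version of Bollob\'as's theorem~\cite{Fra82}.

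\begin{lemma}\label{lem:clean}
Let $\mu_0$ be a probability measure on $\FF^N$, and let $M\ge\sum_{i\le u}\binom Ni$. There is a set $Y$ with $\mu_0(Y)\ge1/2$ such that $\mu_0(\,\cdot\mid Y)$ gives every flat of codimension at most $u$ measure either $0$ or at least $1/(2M)$.
\end{lemma}
\begin{proof}
Start with $Y=\FF^N$. While some flat $B$ of codimension at most $u$ has $0<\mu_0(B\cap Y)<1/(2M)$, delete it from $Y$. Each deleted flat contains a point that lies in no earlier one, so their indicator functions are linearly independent over $\FF$. Each indicator is a polynomial of degree at most $u$. Thus there are at most $M$ deletions, and they remove measure at most $1/2$.
\end{proof}

To control the Fourier coefficients we need one result from additive combinatorics. Let $\mathcal{E}(Y)$ be the number of quadruples in $Y^4$ that sum to zero.

\begin{lemma}\label{lem:pfr}
There is an absolute constant $C_0\ge1$ with the following property. If $R\ge2$ and a nonempty set $Y\subseteq\FF^N$ has $\mathcal{E}(Y)\ge|Y|^3/R$, then some flat $H$ satisfies $|H|\le|Y|$ and $|Y\cap H|\ge R^{-C_0}|Y|$.
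\end{lemma}
\begin{proof}
The Balog--Szemer\'edi--Gowers theorem~\cite[Section 2.5]{TV06} gives $Y'\subseteq Y$ with $|Y'|\ge|Y|/R'$ and $|Y'+Y'|\le R'|Y'|$, where $R'=R^{O(1)}$. By the polynomial Freiman--Ruzsa theorem~\cite{GGMT25}, $Y'$ is covered by at most $2(R')^{12}$ cosets of a subspace of size at most $|Y'|$. Take the coset that contains the most points of $Y'$.
\end{proof}

The next lemma says that a spread measure has a small spectrum, even at an exponentially small cutoff. The argument follows~\cite{BR15}.

\begin{lemma}\label{lem:spec}
There is $\kappa>0$, depending only on $\varepsilon$, with the following property. Let $N\le n$, and let $\mu$ be a probability measure on $\FF^N$ with $\mu(B)\le2^{1-\lambda\codim B}$ for all flats $B$. Then $|\Spec_{2^{-\kappa n}}(\mu)|\le2^{\eta n}$.
\end{lemma}
\begin{proof}
Put $h=\lceil(4C_0+4)/(\lambda\eta)\rceil$, $\kappa=1/(h2^{h+2})$, and $R=2^{2n/h}$. Let $\theta_0=2^{-\kappa n}$, $\theta_{i+1}=\theta_i^2/2$, and $\Gamma_i=\Spec_{\theta_i}(\mu)$. Since $\theta_i/2=(\theta_0/2)^{2^i}$ and $\kappa n\ge1$, we have $\theta_i^2\ge2^{-n/h}$ for all $i\le h$. The sets $\Gamma_i$ increase, contain $0$, and have size at most $2^n$. So $|\Gamma_{i+1}|\le2^{n/h}|\Gamma_i|$ for some $i<h$.

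Let $s_y$ be the sign of $\hmu(y)$. By the Cauchy--Schwarz inequality,
\[
\theta_i^2|\Gamma_i|^2\le\Big(\E_{x\sim\mu}\sum_{y\in\Gamma_i}s_y\chi_y(x)\Big)^2\le\sum_{y,y'\in\Gamma_i}|\hmu(y+y')|.
\]
Hence at least $\theta_{i+1}|\Gamma_i|^2$ pairs $(y,y')$ have their sum in $\Gamma_{i+1}$. A second use of Cauchy--Schwarz gives
\[
\mathcal{E}(\Gamma_i)\ge\theta_{i+1}^2|\Gamma_i|^4/|\Gamma_{i+1}|\ge|\Gamma_i|^3/R.
\]
By Lemma~\ref{lem:pfr}, there is a subspace $U$ with $|U|\le|\Gamma_i|$ such that some coset $y_0+U$ contains at least $R^{-C_0}|\Gamma_i|$ elements of $\Gamma_i$. Let $x,x'$ be independent samples from $\mu$. Then
\[
R^{-C_0-1}\le\frac1{|U|}\sum_{y\in y_0+U}\hmu(y)^2
=\E\big[\chi_{y_0}(x+x')\,\mathbf{1}_{x'\in B_U(x)}\big]\le2|U|^{-\lambda}.
\]
Thus $|U|\le R^{(C_0+2)/\lambda}$, and $|\Gamma_0|\le|\Gamma_i|\le R^{C_0}|U|\le R^{(2C_0+2)/\lambda}\le2^{\eta n}$.
\end{proof}

We now fix the remaining parameters. Choose a constant $\omega\in(0,\lambda/5]$ with $4\omega+h_2(2\omega)<\kappa$, and put
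\[
w=\lfloor\omega n\rfloor,\quad \ell=\lfloor w/4\rfloor,\quad M=\sum_{i\le2w}\binom ni,\quad \theta=2^{-\kappa n},\quad \xi=2^{3w}\theta.
\]
Since $2^{2w}\le M\le2^{h_2(2\omega)n}$, for large $n$ we have
\begin{equation}\label{eq:small}
2^w\xi\le\frac1{8M}\le2^{-2w-3}\qquad\text{and}\qquad 2w+1\le t/2.
\end{equation}

Take $W$ and $\mu_0$ from Lemma~\ref{lem:spread}, and identify $W$ with $\FF^N$ by an affine bijection. For the rest of this subsection, flats and forms are taken in $W$. Let $\mu$ be the conditional measure given by Lemma~\ref{lem:clean} with $u=2w$. Then $\mu\le2\mu_0$, so Lemma~\ref{lem:spec} shows that $\Gamma=\Spec_\theta(\mu)$ has at most $2^{\eta n}$ elements. None of these choices depends on $Q_m$.

Let $L$ be the span of the linear parts of the XOR-clauses of $Q_m$, restricted to $W$. The next lemma collects all that we need from their randomness. Part (ii) is a first-moment bound familiar from the list decoding of random linear codes~\cite{ZP81}.

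\begin{lemma}\label{lem:hash}
If $0<\delta\le\eta/2$, then the following hold with probability at least $1-2^{-\delta n}$.
\begin{enumerate}
\item[(i)] $\dim L=m$.
\item[(ii)] If $U$ is spanned by elements of $\Gamma$ and $\dim U\le2w+1$, then $\dim(U\cap L)\le\gamma\dim U$.
\item[(iii)] If the points of $W$ that falsify a clause of $F$ form a flat $C$ with $\dim C^\perp>w$, then $\dim(C^\perp+L)>m+w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The forms on the sampling set induce a space $V$ of forms on $W$, with $\dim V=\dim\pi(W)\ge m+t$. The $m$ linear parts are independent uniform elements of $V$, so (i) fails with probability at most $2^{-t}$. Condition on (i). Then $L$ is a uniform $m$-dimensional subspace of $V$. Any $i$ fixed linearly independent forms therefore all lie in $L$ with probability at most $2^{-it}$.

Fix $U$ of dimension $j$, where $1\le j\le2w+1$, and let $i=\lfloor\gamma j\rfloor+1$. There are at most $2^{ij}$ tuples of $i$ elements of $U$. So $\dim(U\cap L)\ge i$ with probability at most $2^{-i(t-j)}\le2^{-\gamma jt/2}\le2^{-2\eta nj}$. At most $2^{\eta nj}$ such spaces are spanned by elements of $\Gamma$. Summing over $j$, we see that (ii) fails with probability at most $2^{1-\eta n}$.

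For each clause in (iii), fix a subspace of $C^\perp$ of dimension $w+1$. It meets $L$ nontrivially with probability at most $2^{w+1-t}\le2^{-t/2}$. So (iii) fails with probability at most $2^{\delta n-t/2}$. The three failure probabilities sum to at most $2^{-\delta n}$ for large $n$.
\end{proof}

Fix an outcome of $Q_m$ that satisfies (i)--(iii), and let $A$ be the set of its solutions in $W$. By (i), $A$ is a flat with $A^\perp=L$. Since $W$ is an affine hull of solutions of $F$, it satisfies the XOR-clauses of $F$, and so $A\subseteq G$. Define $p$ by~\eqref{eq:pdef}. Call a flat $B\subseteq A$ \emph{live} if $\codim_AB\le w$ and $p(B)>\xi$.

The following lemma is the central step. It compares $p$ on a flat of $A$ with the true measure $\mu$ on a larger flat, which involves only a few of the equations implied by $Q_m$.

\begin{lemma}\label{lem:pseudo}
We have $p(A)=1$. Moreover, let $B\subseteq A$ be a flat with $c=\codim_AB\le w$.
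\begin{enumerate}
\item[(a)] $-\xi\le p(B)\le2^{2-\gamma c}$.
\item[(b)] If $B$ is live, then $p(B)\ge3/(8M)$.
\item[(c)] If $B$ lies in the label of a sink of a certificate, then $B$ is not live.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (ii) for one-dimensional spaces gives $\Gamma\cap L=\{0\}$. So $p(A)=1$ by~\eqref{eq:pflat}.

Note that $B^\perp$ contains $L$ and has dimension $m+c$. Let $U_0$ be the span of $\Gamma\cap B^\perp$. Any subspace of $B^\perp$ of dimension $2w+1$ meets $L$ in dimension at least $w+1>\gamma(2w+1)$. By (ii), it follows that $\dim U_0\le2w$. Applying (ii) to $U_0$ itself gives
\[
e:=\dim(U_0\cap L)\le\gamma\dim U_0\le w.
\]
Fix $a\in B$. Let $U$ be any space with $U_0\subseteq U\subseteq B^\perp$ and $\dim U\le3w$. Then $\Gamma\cap U=\Gamma\cap B^\perp$, and $|\hmu(y)|<\theta$ for every other $y\in U$. Comparing~\eqref{eq:inv} with~\eqref{eq:pflat} gives
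\begin{equation}\label{eq:local}
\big|\,p(B)-2^{\dim U-c}\mu(B_U(a))\,\big|\le\xi.
\end{equation}

For (a) and (b), let $U$ be the sum of $U_0$ and a complement of $U_0+L$ in $B^\perp$. Then $U+L=B^\perp$ and $U\cap L=U_0\cap L$, so $\dim U=c+e\le2w$. Since $e\le\gamma\dim U$ and $\lambda=2\gamma$, the main term in~\eqref{eq:local} satisfies
\[
0\le2^e\mu(B_U(a))\le2^{1+e-\lambda\dim U}\le2^{1-\gamma c}.
\]
As $\xi\le2^{-w}$, this proves (a). If $B$ is live, the main term is positive. It is then at least $1/(2M)$ by Lemma~\ref{lem:clean}, and (b) follows from~\eqref{eq:small}.

For (c), observe that $B$ cannot lie in a fiber of $\pi$, since that would give $V\subseteq B^\perp$ and $c\ge t>w$. So $B$ lies in the flat $C$ of points of $W$ that falsify some clause of $F$. Then $C^\perp+L\subseteq B^\perp$, and (iii) gives $\dim C^\perp\le w$. Apply~\eqref{eq:local} with $U=U_0+C^\perp$. We have $B_U(a)\subseteq C$ and $\mu(C)=0$, so $p(B)\le\xi$.
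\end{proof}

The gap in part (b) keeps the errors from accumulating along a path, however long the path is. This gives the width bound. Call an internal node $v$ of a certificate \emph{wide} if $B_v\cap A$ is a flat of codimension at least $\ell$ in $A$.

\begin{lemma}\label{lem:width}
Let $Z$ be a live flat with $\codim_AZ\le\ell$. Every certificate has a wide node whose label meets $Z$. In particular, every certificate has width at least $\ell$.
\end{lemma}
\begin{proof}
We first record two properties of a live flat $B$.

If $\codim_AB<w$ and $f$ is a form, then $B\cap\{f=b\}$ is live for some $b$. This holds because the two values of $p$ sum to at least $3/(8M)>2\xi$.

Also, every flat $B'$ with $B\subseteq B'\subseteq A$ is live. Indeed, $B'$ is a disjoint union of at most $2^w$ translates of $B$, so $p(B')\ge p(B)-2^w\xi\ge1/(4M)>\xi$.

Now suppose that no wide node has a label that meets $Z$. Call $v$ \emph{active} if $B_v\cap Z$ is live. The root is active, and by Lemma~\ref{lem:pseudo}(c) no sink is. If $v$ is active, then it is not wide, so $\codim_A(B_v\cap Z)<2\ell<w$. By the first property, $B_v\cap Z\cap\{f_v=b\}$ is live for some $b$. By the second, $v_b$ is active. This produces an infinite path in a finite acyclic graph, a contradiction.

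For the last claim take $Z=A$, and note that $\codim_A(B_v\cap A)\le\codim_GB_v$.
\end{proof}

For the depth bound we follow the certificate in phases of $\ell$ steps. Each phase loses a factor of at most $2S$ in measure, and a label of large measure has small codimension.

\begin{lemma}\label{lem:depth}
Every certificate satisfies $D\ge\ell$ and $D\log S\ge\ell(\gamma\ell-2)/4$.
\end{lemma}
\begin{proof}
Consider a node $v$ such that $B=B_v\cap A$ is a flat with $\codim_AB\le\ell$ and $p(B)\ge2^{-w}$. Each point of $B$ determines a path from $v$ by answering the queries, and it lies in every label on that path. Stop the path after $\ell$ steps or at a sink. The answer sequences partition $B$ into at most $2^\ell$ flats of codimension at most $2\ell$ in $A$, which we call \emph{pieces}.

A piece that stops at a sink has measure at most $\xi$. The other pieces therefore have total measure at least $p(B)-2^w\xi>0$. So there is an internal node $v'$, reached from $v$ in $\ell$ steps, whose pieces have total measure at least $(p(B)-2^w\xi)/S$. Taking $v$ to be the root already shows that $D\ge\ell$.

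Let $B'=B_{v'}\cap A$. It contains a piece, so $\codim_AB'\le2\ell$. The pieces and the other translates of $B$ in $A$ partition $A$ into at most $2^{\ell+1}\le2^w$ flats. Each of them meets $B'$ in the empty set or in a flat of codimension at most $4\ell\le w$. Each intersection thus has measure at least $-\xi$, and the pieces that stop at $v'$ lie entirely in $B'$. Hence
\[
p(B')\ge p(B)/S-2^{w+1}\xi.
\]
If $p(B)/S\ge2^{-w}$, then~\eqref{eq:small} gives $p(B')\ge p(B)/(2S)$.

Put $I=\lfloor(\gamma\ell-2)/\log(2S)\rfloor$, so that $(2S)^{-i}\ge2^{2-\gamma\ell}\ge2^{-w}$ for $0\le i\le I$. We claim that for each such $i$, some path of length $i\ell$ from the root ends at a node $v$ with
\[
p(B_v\cap A)\ge(2S)^{-i}\qquad\text{and}\qquad\codim_A(B_v\cap A)\le\ell.
\]
This holds for $i=0$. The preceding paragraph carries the first inequality from $i-1$ to $i$, and Lemma~\ref{lem:pseudo}(a) then gives the second. Therefore
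\[
D\ge\ell\max(I,1)\ge\frac{\ell(I+1)}2\ge\frac{\ell(\gamma\ell-2)}{2\log(2S)}.
\]
Finally, $S\ge2$ gives $\log(2S)\le2\log S$.
\end{proof}

When the dictionary is small, the depth does not matter. Fixing a few random forms from the dictionary is then likely to avoid any given wide node.

\begin{lemma}\label{lem:dict}
Fix $\beta\in(0,1/2)$ with $h_2(\beta)\le\gamma/2$. Every certificate satisfies $\log S\ge\tau/2$, where $\tau=\min(\gamma\ell/2,\ \beta\ell^2/K)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:width}, $K\ge\ell$. Draw $\ell$ forms independently and uniformly from a dictionary of size $K$. Their values partition $A$ into at most $2^\ell$ flats, which we call \emph{cells}. For a wide node $v$, let $T_v$ be the total measure of the live cells that meet $B_v$. By Lemma~\ref{lem:width}, every live cell is counted for some $v$. So for every draw,
\[
\sum_{v\text{ wide}}T_v\ge1-2^\ell\xi\ge1/2.
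\]

Fix a wide node $v$. Independently of the draw, choose $\ell$ equations on dictionary forms that hold on $B_v$ and are linearly independent on $A$. They partition $A$ into $2^\ell$ flats $P$ of codimension $\ell$. With $Z$ ranging over cells, Lemma~\ref{lem:pseudo}(a) gives
\[
T_v\le2^\ell\xi+\sum_P\ \sum_{Z:\,Z\cap B_v\ne\emptyset}p(Z\cap P).
\]
The inner sum is at most $p^+(P):=p(P)+2^\ell\xi$. The numbers $p^+(P)$ are nonnegative and sum to at most 2. The inner sum is zero if we draw the form of an equation that $P$ violates, because then no cell meets both $P$ and $B_v$.

At most $2^{h_2(\beta)\ell}$ flats $P$ violate at most $\beta\ell$ of the equations. By Lemma~\ref{lem:pseudo}(a), they contribute at most $2^{2-\gamma\ell/2}+2^{2\ell}\xi$ in total. For any other $P$, the draw misses all violated equations with probability at most $\exp(-\beta\ell^2/K)$. Hence
\[
\E[T_v]\le2^{2-\gamma\ell/2}+2^w\xi+2\exp(-\beta\ell^2/K)\le7\cdot2^{-\tau}.
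\]
It follows that $S\ge2^\tau/14$. Since $S>D\ge\ell\ge14$ for large $n$, we get $S^2\ge2^\tau$.
\end{proof}

\subsection{A Proof of the Upper Bound}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The new variables name a flat of the cover, and the refutation treats each name by linear algebra.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
List the flats of a smallest cover as $W_i$ for $i\in\FF^q$, with repetitions if needed. Describe each $W_i$ by at most $n$ equations $g=0$, where $g$ is an affine function of the sampling variables. Introduce variables $z=(z_1,\dots,z_q)$, and write $z\ne i$ for the clause of width $q$ that excludes the value $i$. Obtain $F'$ from $F$ by adding $(z\ne i)\lor(g=0)$ for every $i$ and every equation of $W_i$. Each solution of $F$ extends to a solution of $F'$, so $X(F')=X(F)$.

The union of the flats has at most $J2^m$ points, and each point satisfies $Q_{m'}$ with probability $2^{-m'}$. So with probability at least $1-J2^{m-m'}$, none does. In that case, for each $i$, the equations of $W_i$ and $Q_{m'}$ are inconsistent. A minimal inconsistent subset $g_1=0,\dots,g_r=0$ has $r\le n+1$ and $g_1+\dots+g_r=1$.

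We derive $(z\ne i)\lor(g_1+\dots+g_j=0)$ for $j=1,\dots,r$ in turn. For $j=1$ this is a weakening of an initial clause. For larger $j$, weaken the previous clause to
\[
(z\ne i)\lor(g_1+\dots+g_j=0)\lor(g_j=1)
\]
and resolve with the initial clause for $g_j$. At $j=r$ the last equation is false, so one more weakening gives $z\ne i$. Resolving these $2^q$ clauses along a complete binary tree gives the empty clause. The refutation is tree-like and has the stated size, width, and depth.
\end{proof}

\subsection{A Proof of the Polynomial Bound}\label{sec:poly}

The exponential loss in Section~\ref{sec:lower} comes from the iteration in Lemma~\ref{lem:spec}. At the satisfiability threshold this iteration can be avoided, provided that the spectrum has size $2^{n-m}$ up to polynomial factors. To get such a bound we use the following result on linear hashing.

\begin{lemma}\label{lem:load}
Let $n\ge t\ge2$, and let $\Gamma\subseteq\FF^n$ have at most $2^t$ elements. For a uniformly random linear map $\FF^n\to\FF^t$, the largest number of elements of $\Gamma$ in one fiber has expectation at most $16t$.
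\end{lemma}
\begin{proof}
Enlarge $\Gamma$ to size $2^t$. Theorem 1 of Jaber, Kumar, and Zuckerman~\cite{JKZ25} then gives the bound $16t/\log t$.
\end{proof}

\begin{lemma}\label{lem:bigspec}
Assume the hypotheses of Theorem~\ref{thm:poly}, with $m<n$. Put $S'=S+n+1$ and $\theta=1/(512\,n2^kS')$. Every probability measure $\mu$ on the solutions of $F$ satisfies $|\Spec_\theta(\mu)|\ge2^{n-m}/(16S')$.
\end{lemma}
\begin{proof}
Let $t=n-m$ and $\Gamma=\Spec_\theta(\mu)$, and suppose that $|\Gamma|<2^t/(16S')$. Since $0\in\Gamma$, we have $t\ge5$. Let $L$ be the span of the linear parts of $Q_m$. It has dimension $m$ except with probability at most $2^{-t}\le1/32$.

Condition on $\dim L=m$. Then $\Gamma\cap L\ne\{0\}$ with probability at most $|\Gamma|2^{-t}\le1/16$. Moreover, $L$ is distributed as the kernel of a uniform linear map to $\FF^t$, conditioned on that map being onto. The map is onto with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. By Lemma~\ref{lem:load} and Markov's inequality, some coset of $L$ contains more than $256n$ elements of $\Gamma$ with probability at most $1/4$.

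These three probabilities sum to less than $1/2$. We may therefore fix an outcome that avoids all three events and has a tree certificate of size at most $S$. Let $A$ be the flat of solutions of $Q_m$, and define $p$ by~\eqref{eq:pdef}. Then $p(A)=1$.

Imposing the XOR-clauses of $F$ one at a time partitions $A\setminus G$ into at most $n+1$ flats, each of which falsifies a clause. The paths of the tree partition $G$ into at most $S$ flats. So $A$ is partitioned into at most $S'$ flats, each of which is a single point or falsifies a clause of $F$. A single point has $|p|\le|\Gamma|2^{-t}<1/(2S')$.

Let $B$ be one of the other flats, let $c=\codim_AB$, and let $a\in B$. Let $C\supseteq B$ be the falsifying flat of its clause. Then $C^\perp\subseteq B^\perp$ and $|C^\perp|\le2^k$. Since $\mu(C)=0$, every form $y_0$ satisfies
\[
\sum_{y\in y_0+C^\perp}\hmu(y)\chi_y(a)=|C^\perp|\;\E_{x\sim\mu}\big[\chi_{y_0}(x+a)\mathbf{1}_{x\in C}\big]=0.
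\]
The terms with $y\notin\Gamma$ sum to at most $2^k\theta$ in absolute value, so the same is true of the terms with $y\in\Gamma$. The space $B^\perp$ is a union of $2^c$ cosets of $L$. It thus contains at most $256n2^c$ elements of $\Gamma$, and at most that many cosets of $C^\perp$ in it meet $\Gamma$. By~\eqref{eq:pflat}, $|p(B)|\le256n2^k\theta=1/(2S')$. Summing over the partition gives $p(A)\le1/2$, a contradiction.
\end{proof}

A spectrum of this size gives the solutions nearly the largest possible number of additive quadruples.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $m\ge n$, the whole space is a suitable cover. Otherwise, let $Y$ be any set of at least $\alpha2^m$ solutions, and let $\mu$ be uniform on $Y$. By Lemma~\ref{lem:bigspec},
\[
\mathcal{E}(Y)=\frac{|Y|^4}{2^n}\sum_y\hmu(y)^4\ge\frac{|Y|^4\theta^4}{16S'2^m}\ge\frac{|Y|^3}R,
\qquad\text{where }R=\frac{16S'}{\alpha\theta^4}.
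\]
Lemma~\ref{lem:pfr} gives a flat of size at most $|Y|\le2^m$ that contains at least an $R^{-C_0}$ fraction of $Y$. Apply this repeatedly to the set of uncovered solutions. After at most $\lceil R^{C_0}\ln(1/\alpha)\rceil$ rounds, at most $\alpha2^m$ solutions remain. This number of rounds is $(2^knS/\alpha)^{O(1)}$.
\end{proof}

\section{Extending the Lower Bound}\label{sec:conj}

The width bound in Theorem~\ref{thm:lower} holds for all certificates. The size bounds do not: they give nothing once both the depth and the dictionary have order $n^2$. We have not been able to remove this restriction, but we expect that the location of the transition does not change without it.

\begin{conjecture}[Affine Cover Conjecture]
Under the hypotheses of Theorem~\ref{thm:lower}, and for a suitable $\delta>0$ depending only on $\varepsilon$, w.h.p.\ every $\Res$ refutation of $F\land Q_m$ has size at least $2^{\delta n}$.
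\end{conjecture}

For formulas of bounded width, Corollary 1.3 of~\cite{Pan26} would reduce the conjecture to a linear degree lower bound in polynomial calculus over $\FF$. Lemma~\ref{lem:pseudo} does not supply one. It controls flats of small codimension, whereas polynomial calculus may add the indicators of many such flats modulo 2.

\section{Conclusion}\label{sec:conclusion}

Random XOR-clauses give a solution set two thresholds. The first, at which the formula becomes unsatisfiable, is set by the number of solutions. The second, at which narrow proofs or short tree-like proofs appear for the best encoding, is set by the dimension of the flats needed to cover the solutions. The two coincide exactly when the solution set lies in subexponentially many flats that are no larger than the set itself, up to a subexponential factor. Otherwise the solvers of Section~\ref{sec:prelims} need exponential time at the first threshold, under every encoding with $O(n)$ variables and $2^{o(n)}$ clauses.

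Our arguments use uniformly random XOR-clauses. Short XOR-clauses can themselves lie in the large spectrum, so they would need a different form of Lemma~\ref{lem:hash}. Encodings with superlinearly many auxiliary variables are also not covered. Finally, we have shown only that the covers exist. An efficient way to extract one from the runs of a solver would let a counter reuse the same structure across all of its hash functions.

\end{document}
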